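# A Short Proof of Parametric-Rate Inference for One-Sided Differentiable Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose the target of inference is the largest of several smooth parameters, with ties allowed. Luedtke and van der Laan proposed a confidence interval for this target and derived its validity from a martingale central limit theorem. We give a direct proof that uses no martingale limit theory, stopping times or truncated arrays. Its one substantial step is to shift a cosine so that it is positive and then discount it by the accumulated Taylor errors. One hypothesis has to be corrected: the original boundedness condition, taken literally, is too weak, and we give a counterexample. We prove both conclusions under a Lindeberg condition. This condition covers the uniform bound used in the authors' applications and the more general alternative that they mention.

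## 1 Introduction

A Wald-type confidence interval is usually justified by approximating an estimator by an average of independent terms. This approach can fail for a maximum. Let $O_1,\ldots,O_n$ be independent draws from a distribution $P_0$ in a model $\mathcal M$, and consider
$$
\Psi_n(P)\equiv\max_{d\in\mathcal D_n}\Psi^d(P). \tag{1}
$$
Even when every $\Psi^d$ is smooth, ties in (1) generally rule out regular estimation (Hirano and Porter, 2012).

Luedtke and van der Laan (2016b), hereafter LvdL, estimate the maximizer from past observations, evaluate a one-step estimator at the next observation, and average the results with inverse standard deviation weights. Their construction builds on van der Laan and Lendle (2014) and Luedtke and van der Laan (2016a). Their main theorem, Theorem 1, asserts that the resulting interval is asymptotically valid. Its proof consists of an algebraic decomposition and an appeal to the martingale central limit theorem of Gaenssler et al. (1978), which carries all of the probabilistic difficulty.

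The standard short proofs of such limit theorems introduce an unbounded random factor. Brown (1971) and Billingsley (1995, Theorem 35.12) use an exponential of the accumulated conditional variance. McLeish (1974) uses the product $\prod_j(1+itX_j)$ over the increments $X_j$. The principle of conditioning (Jakubowski, 1986) divides by a product of conditional characteristic functions. When the hypotheses hold only in probability, these arguments stop the array to control the factor, prove the limit for the stopped array, and transfer it back. A recent brief version of McLeish's argument (Brasoveanu, 2026, Proposition 1) instead assumes deterministic bounds on the increments and their sum of squares. Such bounds are not available here.

In this note the only random factor lies in $(0,1]$, so there is nothing to stop. We apply it to the telescoping sequence from the classical proof for independent summands. Discounting a positive process into a supermartingale is an old device, familiar from Robbins and Siegmund (1971). Our contribution is to use it in place of the stopping argument. The estimator, the decomposition (3), and the sign argument for the lower bound are due to LvdL.

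We also show that Theorem 1 of LvdL is false under the literal wording of its first condition, so no proof can leave that wording intact. We keep the other conditions and both conclusions unchanged. All references to LvdL concern the arXiv version.

## 2 Estimator

### 2.1 Pathwise differentiability

Write $D^d(P)$ for the canonical gradient of $\Psi^d$ at $P$. All that we need is the identity defining the remainder,
$$
\Psi^d(P)-\Psi^d(P_0)=-\int D^d(P)\,dP_0+\operatorname{Rem}_n^d(P). \tag{2}
$$

### 2.2 Estimator and confidence interval

Choose $\ell_n$ so that $N\equiv n-\ell_n\to\infty$. Sums over $j$ run from $\ell_n$ to $n-1$. From $O_1,\ldots,O_j$ one computes an index $d_{nj}\in\mathcal D_n$, an estimate $\hat P_{nj}$ of $P_0$, and a scale estimate $\hat\sigma_{nj}>0$. Put $\hat D_{nj}\equiv D^{d_{nj}}(\hat P_{nj})$. The stabilized one-step estimator is
$$
\psi_n\equiv\frac{\bar\sigma_n}{N}\sum_j\frac{\Psi^{d_{nj}}(\hat P_{nj})+\hat D_{nj}(O_{j+1})}{\hat\sigma_{nj}},
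\qquad
\bar\sigma_n\equiv\Big(\frac1N\sum_j\hat\sigma_{nj}^{-1}\Big)^{-1}.
$$
With $z$ the $1-\alpha/2$ quantile of $N(0,1)$, the interval is
$$
[\mathrm{LB}_n,\mathrm{UB}_n]\equiv\big[\psi_n\pm z\bar\sigma_n/\sqrt N\big].
$$

### 2.3 Main result: validity of confidence interval

Let $E_j$ denote integration over $O_{j+1}\sim P_0$ with $O_1,\ldots,O_j$ held fixed. Let $\sigma_{nj}^2$ be the variance of $\hat D_{nj}(O_{j+1})$ under $E_j$. Suppressing $n$, define
$$
Y_j\equiv\frac{\hat D_{nj}(O_{j+1})}{\sqrt N\,\hat\sigma_{nj}},\qquad
X_j\equiv Y_j-E_jY_j,\qquad
v_j\equiv E_jX_j^2=\frac{\sigma_{nj}^2}{N\hat\sigma_{nj}^2}.
$$
The lower bound uses three conditions. All limits in them are in probability as $n\to\infty$.

**C1′)** $L_n(\epsilon)\equiv\sum_jE_j\big[X_j^2\,1\{|X_j|>\epsilon\}\big]\to0$ for every $\epsilon>0$.

**C2)** $\Delta_n\equiv N^{-1}\sum_j\big|\sigma_{nj}^2/\hat\sigma_{nj}^2-1\big|=\sum_j|v_j-1/N|\to0$.

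**C3)** $R_n\equiv N^{-1/2}\sum_j\hat\sigma_{nj}^{-1}\operatorname{Rem}_n^{d_{nj}}(\hat P_{nj})\to0$.

The two-sided interval uses one more.

**C4)** $B_n\equiv N^{-1/2}\sum_j\hat\sigma_{nj}^{-1}\big[\Psi_n(P_0)-\Psi^{d_{nj}}(P_0)\big]\to0$ in probability.

Conditions C2) to C4) are those of LvdL. Section 2.4 compares C1′) with their first condition.

**Theorem 1** (Validity of confidence interval). *Under* C1′), C2) *and* C3),
$$
\liminf_{n\to\infty}\Pr\big(\Psi_n(P_0)\ge\mathrm{LB}_n\big)\ge1-\alpha/2.
$$
*Under* C4) *as well,*
$$
\lim_{n\to\infty}\Pr\big(\mathrm{LB}_n\le\Psi_n(P_0)\le\mathrm{UB}_n\big)=1-\alpha.
$$

We use two textbook facts about weak convergence. Pointwise convergence of characteristic functions to $e^{-t^2/2}$ implies convergence in distribution to $N(0,1)$ (Lévy). Adding a term that vanishes in probability does not change a limiting distribution (Slutsky).

*Proof.* Let $S_j\equiv\sum_{k=\ell_n}^{j-1}X_k$, which is a function of $O_1,\ldots,O_j$. By (2),
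$$
T_n\equiv\sqrt N\,\bar\sigma_n^{-1}\big[\psi_n-\Psi_n(P_0)\big]=S_n+R_n-B_n. \tag{3}
$$
The two events in the theorem are $\{T_n\le z\}$ and $\{|T_n|\le z\}$. The first contains $\{S_n+R_n\le z\}$, because $B_n\ge0$ by (1). Both claims therefore follow once we show that $Ee^{itS_n}\to e^{-t^2/2}$ for each real $t$.

Fix $t$, take $n$ large enough that $N\ge t^2$, and set
$$
\rho\equiv1-\frac{t^2}{2N},\qquad a_j\equiv\big|E_je^{itX_j}-\rho\big|,\qquad A_n\equiv\sum_ja_j .
$$
Apply Taylor's bound $|e^{ix}-1-ix+x^2/2|\le\min\{|x|^3,x^2\}$ at $x=tX_j$, using the cube when $|X_j|\le\epsilon$ and the square otherwise. Since $E_jX_j=0$ and $\sum_jv_j\le1+\Delta_n$,
$$
A_n\le\tfrac12t^2\Delta_n+\epsilon|t|^3(1+\Delta_n)+t^2L_n(\epsilon).
$$
As $\epsilon$ is arbitrary, C1′) and C2) give $A_n\to0$ in probability.

Choose a complex constant $c$ with $|c|=1$ such that $c\,(Ee^{itS_n}-\rho^N)$ is real and nonnegative. Define
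$$
U_j\equiv2+\operatorname{Re}\big(c\,\rho^{\,n-j}e^{itS_j}\big)\in[1,3],\qquad j=\ell_n,\ldots,n.
$$
Because $U_j\ge1$, an additive error can be absorbed into a multiplicative one:
$$
E_jU_{j+1}=U_j+\operatorname{Re}\Big(c\,\rho^{\,n-j-1}e^{itS_j}\big[E_je^{itX_j}-\rho\big]\Big)\le U_j+a_j\le e^{a_j}U_j .
$$
Multiply by $\exp(-\sum_{k=\ell_n}^{j}a_k)$, which depends only on $O_1,\ldots,O_j$, and take expectations. Chaining these inequalities over $j$ gives $E[e^{-A_n}U_n]\le U_{\ell_n}=2+\operatorname{Re}(c\rho^N)$. Hence
$$
\big|Ee^{itS_n}-\rho^N\big|=EU_n-U_{\ell_n}\le E\big[(1-e^{-A_n})U_n\big]\le3E\big[1-e^{-A_n}\big]. \tag{4}
$$
The right side tends to zero by bounded convergence, and $\rho^N\to e^{-t^2/2}$. $\square$

### 2.4 Discussion of conditions of Theorem 1

In place of C1′), LvdL state the following.

**C1)** For some $M<\infty$, $\;N^{-1}\sum_jE_j\,1\{|\hat D_{nj}(O_{j+1})|<M\hat\sigma_{nj}\}\to1$ in probability.

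They index the conditioning variables as $O_0,\ldots,O_{j-1}$. This makes no difference, since an average of conditional probabilities tends to one in probability exactly when its expectation tends to one.

Condition C1) says that large gradient values are rare, but it allows those values to carry all of the variance. Section 3 shows that coverage can then fail.

When LvdL check C1), in their Section 2.5 and Theorem A.8, they do so through a bound that is uniform in the observation. Such a bound implies (a) below. They also remark that the Lindeberg-type condition of Luedtke and van der Laan (2016a) could be used instead, and that condition is (b). Theorem 1 covers both cases.

**Lemma 2.** *Under* C2), *each of the following implies* C1′).

*(a) For some $M<\infty$, the fraction $q_n$ of indices $j$ with $\|\hat D_{nj}\|_{L^\infty(P_0)}>M\hat\sigma_{nj}$ tends to zero in probability.*

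*(b) For every $\epsilon>0$, $\sum_jE_j[Y_j^2\,1\{|Y_j|>\epsilon\}]\to0$ in probability.*

*Proof.* (a) Once $2M/\sqrt N\le\epsilon$, only the $Nq_n$ exceptional indices contribute to $L_n(\epsilon)$. Each contributes at most $v_j\le1/N+|v_j-1/N|$. Thus $L_n(\epsilon)\le q_n+\Delta_n$.

(b) Let $Z_j\equiv Y_j1\{|Y_j|>\epsilon\}$. Then $X_j$ is within $2\epsilon$ of $Z_j-E_jZ_j$, so $|X_j|\le2|Z_j-E_jZ_j|$ whenever $|X_j|>4\epsilon$. Thus $L_n(4\epsilon)\le4\sum_jE_jZ_j^2$. $\square$

## 3 Rare event example

### 3.1 Problem formulation

Let $\mathcal M$ be the nonparametric model on $[0,1]$, let $P_0$ be uniform, and let $\Psi^d(P)\equiv P([0,d])$. The canonical gradient is $D^d(P)(o)=1\{o\le d\}-\Psi^d(P)$, and the remainder in (2) is zero. Take
$$
N=\lfloor\sqrt n\rfloor,\qquad \ell_n=n-N,\qquad p=\frac1{6N},\qquad \mathcal D_n=\{p\}.
$$
We use the empirical estimates suggested by LvdL. Thus $\hat P_{nj}$ is the empirical distribution of $O_1,\ldots,O_j$, and $\hat\sigma_{nj}^2=\hat p_j(1-\hat p_j)$, where $\hat p_j\equiv\hat P_{nj}([0,p])$. If this variance estimate is zero, we replace it by one.

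### 3.2 Coverage of the interval

**Theorem 3** (Insufficiency of the literal condition). *In this example* C1), C2), C3) *and* C4) *hold. Yet for $\alpha=0.05$, both probabilities in Theorem 1 converge to $e^{-1/6}<0.85$.*

*Proof.* Conditions C3) and C4) hold because $R_n=B_n=0$.

Let $K\equiv\sum_j1\{O_{j+1}\le p\}$, which is binomial with mean $1/6$. Since $\ell_np\to\infty$, Chebyshev's inequality gives $\hat p_{\ell_n}/p\to1$ in probability. For $\ell_n\le j<n$,
$$
\frac{\ell_n}{n}\cdot\frac{\hat p_{\ell_n}}p\le\frac{\hat p_j}p\le\frac{\hat p_{\ell_n}}p+\frac K{\ell_np},
$$
so $\max_j|\hat p_j/p-1|\to0$ in probability. As $\sigma_{nj}^2=p(1-p)$, this gives C2).

It also shows that, with probability tending to one, $0<\hat p_j<1/2$ for all $j$. On that event,
$$
|\hat D_{nj}(o)|/\hat\sigma_{nj}=\sqrt{\hat p_j/(1-\hat p_j)}<1\qquad\text{for every }o>p.
$$
The set $\{o>p\}$ has probability $1-p\to1$, so C1) holds with $M=1$.

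Finally, $N\hat\sigma_{nj}^2\to1/6$ in probability, uniformly in $j$, and $\sum_j|1\{O_{j+1}\le p\}-p|\le K+1/6=O_{P_0}(1)$. Therefore
$$
T_n=\sum_j\frac{1\{O_{j+1}\le p\}-p}{\sqrt N\,\hat\sigma_{nj}}=\sqrt6\,\Big(K-\frac16\Big)+o_{P_0}(1).
$$
The leading term equals $-1/\sqrt6\in(-z,z)$ when $K=0$. It is at least $5/\sqrt6>2>z$ when $K\ge1$. Both coverage probabilities thus equal $\Pr(K=0)+o(1)$, and $\Pr(K=0)=(1-p)^N\to e^{-1/6}$. $\square$

The large value of $\ell_n$ serves only to make the empirical estimates accurate. The same limit arises with $\ell_n=0$, $p=1/(6n)$, $\hat P_{nj}=P_0$ and $\hat\sigma_{nj}=\sigma_{nj}$.

## 4 Discussion

We have derived the validity of the stabilized one-step interval from Taylor's bound and inequality (4). Ordinary telescoping would bound the left side of (4) by $EA_n$. That expectation need not vanish, because the variance estimates may be far too small on an event of small probability. Discounting replaces it by $3E[1-e^{-A_n}]$, for which convergence in probability is enough.

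Compared with the Brown–Billingsley route, the proof omits the construction of a stopped array, the check that this array inherits the hypotheses, and the return to the original array. It also needs no expansion of a random variance factor and no separate bound on $\max_jv_j$. These last two savings come from the absolute values in C2), which let us compare every conditional characteristic function with the same number $\rho$. We have not treated the weaker variance condition $\sum_jv_j\to1$ used in Luedtke and van der Laan (2016a).

Independence of the observations enters the normal approximation only in identifying $E_j$ as conditional expectation given the past. Inequality (4) therefore holds for any adapted sequence, and so also applies to sequentially collected data.
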